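# 𝕋-Quasirandom Graphs

Claude

*Autonomous unpublished manuscript*

> **Summary:** In the 𝕋-Stochastic Graphs of Fang and Rohe, two nodes connect with probability $\exp(-d(i,j))$, where $d$ is an additive distance on a latent tree. We ask whether the existence of such a tree can be read from finitely many subgraph counts. Known characterizations of blockmodels use subgraphs that grow with the number of blocks. We show that one fixed linear combination of subgraph densities, on 784 nodes, serves for all hierarchies at once. It is nonnegative on every graphon. On positive graphons it vanishes exactly when the network is 𝕋-Stochastic, with edge weights of either sign. Every minor-closed hypothesis about the shape of the tree has such an equation, and so does ultrametricity. The signs of the weights behave differently. No finite list of subgraphs determines whether they are nonnegative, and we identify exactly which restrictions on the shape remove this obstruction. These results give goodness-of-fit tests that never estimate a tree.

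## 1 Introduction

A hierarchy helps to interpret a network only if the hierarchy is really there. Fang and Rohe (2023) model it with a weighted tree $\mathbb T$ whose leaves are the nodes of the network, and they estimate $\mathbb T$ with their `synthesis` algorithm. That algorithm returns a tree for any input, and their check of fit is a visual comparison of two estimated matrices. This paper asks whether the hierarchy can be certified without being estimated.

> Do the frequencies of a fixed, finite list of subgraphs ("motifs") determine whether a network is 𝕋-Stochastic for some tree $\mathbb T$?

For the smallest trees, the answer is classical. A star with equal weights gives the Erdős–Rényi graph, which is characterized by edges and four-cycles (Chung, Graham and Wilson, 1989). A general star gives the Chung–Lu graph, which has a similar theory (Chung and Graham, 2008). Motif tests are available for both (Grübel, 2026; Jin, Ke and Luo, 2021).

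Larger models have needed larger motifs. A Stochastic Blockmodel with $k$ blocks is determined by finitely many motifs (Lovász and Sós, 2008), and $4k^2-k$ nodes suffice (Grzesik, Král' and Pikhurko, 2023). A hierarchy, however, can have any number of blocks, and its limit can have a continuum of them.

The closest earlier result that we know concerns the complement reducible graphons of Lovász and Szegedy (2011). These are the ultrametric models whose edge probabilities are all zero or one, and they are recognized by the absence of one induced subgraph. That approach is unavailable when the probabilities lie strictly between zero and one, because every subgraph then appears. Other work approximates an observed similarity function by a tree (Chatterjee and Sloman, 2021), or studies the spectrum of a graphon that is assumed to be ultrametric (Morán Ledezma, 2026).

Our answer has four parts. This paper

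1. constructs one motif statistic that characterizes 𝕋-Stochastic Graphs with signed weights, over all trees and all degree parameters (Section 3.1),
2. does the same for every minor-closed family of tree shapes, and for ultrametric models (Sections 3.1 and 3.2),
3. determines exactly when motifs can decide whether the weights are nonnegative (Section 4), and
4. derives an exact unbiased test, and a test that is consistent whenever the degrees diverge (Section 5).

## 2 Hierarchical graphons and motif statistics

Unrooted trees are finite, have at least three leaves, and have no node of degree two. Matrices are symmetric with zero diagonal, and "entries" means off-diagonal entries.

**Definition 1.** Let $\mathbb T$ be a tree with leaves $1,\dots,n$. A matrix $\Lambda$ is a **𝕋-matrix** if there are real edge weights $w_{uv}$ such that
$$\lambda_{ij}=\exp(-d(i,j))\qquad\text{for all } i\ne j,$$
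where $d(i,j)$ sums the weights on the path from $i$ to $j$. A **tree matrix** is a 𝕋-matrix for some $\mathbb T$. It is **homophilous** if the weights between internal nodes can be taken nonnegative.

A matrix is **ultrametric** if $\lambda_{ij}=p(i\wedge j)$ for some rooted tree and some function $p$ of the nearest common ancestor $i\wedge j$.

**Remark 2.1.** Tree matrices are exactly the positive matrices that satisfy Hierarchical Stochastic Equivalence (Fang and Rohe, 2023, Section 3.6). Homophily is the default assumption in that paper. Ultrametric matrices give the model of Clauset, Moore and Newman (2008).

To *restrict* a tree to a set of leaves, take the subtree that they span and suppress the nodes of degree two, adding the weights of merged edges. A *minor* is obtained by restricting and then contracting internal edges.

**Definition 2.** A **shape family** $\mathscr F$ is an infinite set of unlabeled trees that is closed under minors. An **$\mathscr F$-matrix** is a 𝕋-matrix for some $\mathbb T$ with shape in $\mathscr F$.

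Examples include all trees, the trees with at most $K$ internal nodes, and the trees of diameter at most $h$. Two more examples matter in Section 4. In a **caterpillar**, the internal nodes form a path. In a **two-level tree**, one internal node is adjacent to all the other internal nodes. Every shape family contains all stars, and principal submatrices of $\mathscr F$-matrices are $\mathscr F$-matrices.

A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. It is *positive* if $W>0$ almost everywhere. For $x\in[0,1]^n$, let $W[x]$ be the matrix with entries $W(x_i,x_j)$. To sample a network from $W$, draw $x$ uniformly and then draw independent edges with probabilities $W[x]$.

**Definition 3.** A graphon is **$\mathscr F$-hierarchical** if $W[x]$ is an $\mathscr F$-matrix for every $n\ge3$ and almost every $x\in[0,1]^n$. When $\mathscr F$ contains all trees, we say **hierarchical**. Homophilous and ultrametric graphons are defined in the same way.

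For example, $e^{-|x-y|}$ is hierarchical, although it is not a blockmodel with finitely many blocks.

**Definition 4.** A **motif statistic of order $m$** is a polynomial $\Psi$ in variables $z_{ij}=z_{ji}$, $1\le i<j\le m$, that is *multilinear*: it has degree at most one in each variable. Define
$$t(\Psi,W)=\int_{[0,1]^m}\Psi(W[x])\,dx .$$
For an $n\times n$ matrix $M$ with $n\ge m$, let $\hat t(\Psi,M)$ be the average of $\Psi$ over the submatrices given by ordered $m$-tuples of distinct nodes.

Each monomial of $\Psi$ is a simple graph, so $t(\Psi,W)$ is a linear combination of subgraph densities. If $A$ has independent edges with mean $\Lambda$, multilinearity gives
$$\mathbb E\,\hat t(\Psi,A)=\hat t(\Psi,\Lambda).\tag{1}$$

### 2.1 The four-point condition is invisible in a binary network

Define
$$Q_{ij|kl}=z_{ik}z_{jl}-z_{il}z_{jk}.$$
This polynomial vanishes on every 𝕋-matrix if the paths from $i$ to $j$ and from $k$ to $l$ share no edge of $\mathbb T$. At least one of the three pairings of any four leaves has this property. The converse is known, and Appendix A gives a short proof.

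**Proposition 2.1** (Bandelt and Steel, 1995; Böcker and Dress, 1998). *Let $\Lambda$ have positive entries.*

1. *It is a tree matrix if and only if, for all distinct $i,j,k,l$, one of $Q_{ij|kl}$, $Q_{ik|jl}$, $Q_{il|jk}$ vanishes at $\Lambda$.*
2. *It is ultrametric if and only if it is a tree matrix and, for all distinct $i,j,k$, two of $\lambda_{ij},\lambda_{ik},\lambda_{jk}$ are equal.*

One might therefore try the product $Q_{ij|kl}Q_{ik|jl}Q_{il|jk}$ as a diagnostic. This product is not multilinear, so Equation (1) does not apply. In fact it vanishes on *every* adjacency matrix, since two of any three numbers in $\{0,1\}$ are equal. The difficulty is that the three factors use the same six pairs, and each pair is observed only once.

## 3 One motif statistic characterizes 𝕋-Stochastic Graphs

> This section spreads the three four-point equations over quartets that have no pair in common. Every tree still satisfies at least one of the equations, and their product is now multilinear.

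### 3.1 Every shape family is described by one equation

**Theorem 3.1.** *For every shape family $\mathscr F$, there is a motif statistic $\Phi_{\mathscr F}$ such that*

1. *$\Phi_{\mathscr F}$ vanishes on every $\mathscr F$-matrix,*
2. *$t(\Phi_{\mathscr F},W)\ge0$ for every graphon $W$, and*
3. *a positive graphon $W$ is $\mathscr F$-hierarchical if and only if $t(\Phi_{\mathscr F},W)=0$.*

*For the family of all trees, the statistic is denoted $\Phi$ and has order 784.*

The proof is in Appendix C. The statistic $\Phi$ is built in three steps.

1. **Choose quartets.** Take four classes $V_1,\dots,V_4$ of 49 nodes each, with union $V$. Choose $49^2$ quartets, each with one node in every class, so that no two quartets share a pair.
2. **Choose one equation per quartet.** For each quartet, pick one of its three polynomials $Q$ at random. Let $F$ be their product. With probability at least $1-e^{-10}$, every tree on $V$ makes some factor vanish. Fix such a choice.
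3. **Square without repeating a pair.** Let $V'$ be a copy of $V$ that shares the class $V_4$, and write $v'$ for the copy of $v$. Add three sets $Y_1,Y_2,Y_3$ of 147 new nodes each, and set
$$\Phi=F(z|_V)\,F(z|_{V'})\prod_{a=1}^{3}\ \prod_{v\in V_a}\ \prod_{y\in Y_a}(1+z_{vy}z_{v'y}).$$

If $t(\Phi,W)=0$, then $F(W[x])=0$ almost everywhere. Letting the 49 latent positions in each class approach a common point turns $F$ into a product of the three polynomials on a single quartet. Proposition 2.1 then supplies the tree. For a general family, Kruskal's tree theorem leaves finitely many shapes to exclude, and each is excluded by the same construction.

**Remark 3.1.** Step 2 is in the spirit of the sparse incomparability lemma (Feder and Vardi, 1998) and of counting arguments for random quartets (Alon, Snir and Yuster, 2014). The merging of latent positions and the squaring in Step 3 are versions of Lemmas 3.3 and 3.4 of Lovász and Szegedy (2011). The new ingredient is a multilinear identity that holds for all trees simultaneously and still implies the four-point condition.

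### 3.2 Given a hierarchy, ultrametricity needs only 27 nodes

For ultrametric models, Step 2 has an explicit replacement:
$$F_9=\prod_{i\in\mathbb Z/9\mathbb Z}(z_{i,i+1}-z_{i,i+2}).\tag{2}$$

**Theorem 3.2.** *There is a motif statistic $\Upsilon$ of order 27 that vanishes on every ultrametric matrix and has $t(\Upsilon,W)\ge0$ for every graphon. A hierarchical graphon is ultrametric if and only if $t(\Upsilon,W)=0$.*

*Moreover, an arbitrary graphon, positive or not, is ultrametric if and only if*
$$t\big(\Phi+\Upsilon,\,(1+W)/2\big)=0 .$$

The substitution $z\mapsto(1+z)/2$ preserves multilinearity, so the last condition is one linear equation in the motif densities of $W$. This extends the characterization of complement reducible graphons from zero-one probabilities to all probabilities. The proof is in Appendix C.

## 4 What motifs cannot decide

> Theorem 3.1 allows negative weights and excludes zero probabilities. This section shows that both features are necessary. The proofs are in Appendix D.

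### 4.1 Homophily is undetermined in deep trees and in wide trees

Say that **motifs decide homophily within $\mathscr F$** if there is an $m$ with the following property. Whenever two $\mathscr F$-hierarchical graphons agree on all motif statistics of order $m$, either both are homophilous or neither is. This allows any decision rule, including inequalities and nonlinear rules.

**Theorem 4.1.** *Motifs decide homophily within $\mathscr F$ if and only if $\mathscr F$ omits some caterpillar and also omits some two-level tree.*

*In particular, for every $m$ there are two positive ultrametric Stochastic Blockmodels, one homophilous and one not, whose $m$-node samples have the same distribution.*

Fang and Rohe needed negative weights to match their axiom of Hierarchical Stochastic Equivalence. Theorems 3.1 and 4.1 show that a description by motifs needs them too.

**Remark 4.1.** The same proof shows that no single order works for all of the families "at most $K$ internal nodes." Thus, bounding the size of the hierarchy can require larger motifs than establishing that it exists.

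### 4.2 With zero probabilities, long cycles imitate hierarchies

Let $C_\ell$ be the graphon with $\ell$ equal blocks arranged in a cycle. It equals one between neighboring blocks and zero elsewhere.

**Theorem 4.2.** *Let $\ell\ge5$. If a motif statistic $\Psi$ of order less than $\ell$ has $t(\Psi,W)=0$ for every hierarchical $W$, then $t(\Psi,C_\ell)=0$. However, no sequence of hierarchical graphons converges to $C_\ell$ in all motif densities.*

## 5 Testing for a hierarchy without estimating it

In this section, $A$ has independent Bernoulli edges with mean $\Lambda$. The null hypothesis is that $\Lambda$ is an $\mathscr F$-matrix, so the tree, its weights and the degrees are all nuisance parameters. The proofs are in Appendix E.

**Theorem 5.1.** *Let $n$ be at least the order of $\Phi_{\mathscr F}$, and let $\alpha\in(0,1)$. For a small constant $c>0$, reject with probability $\alpha+c\,\hat t(\Phi_{\mathscr F},A)$. The rejection probability is exactly $\alpha$ under every $\mathscr F$-matrix. It is strictly larger than $\alpha$ under every positive graphon that is not $\mathscr F$-hierarchical.*

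By Theorem 4.1, homophily has no test with these two properties at any sample size.

The next theorem is a hierarchical counterpart of the theorem of Chung, Graham and Wilson. It applies to deterministic graphs as well as to probability matrices. Write
$$\|M\|_\square=n^{-2}\max_{I,J}\Big|\sum_{i\in I,\,j\in J}M_{ij}\Big| .$$

**Theorem 5.2.** *For every $\mathscr F$ and all $\kappa,\varepsilon>0$, there is an $\eta>0$ with the following property. Let $M$ have size $n\ge1/\eta$ and entries in $[0,1]$, and suppose that*
$$\sum_{i\in I,\,j\in J}M_{ij}\ge\kappa|I||J|-\eta n^2\qquad\text{for all } I,J.$$
*If $\hat t(\Phi_{\mathscr F},M)\le\eta$, then $\|M-\Lambda\|_\square\le\varepsilon$ for some $\mathscr F$-matrix $\Lambda$ with entries at most one.*

*Conversely, $|\hat t(\Phi_{\mathscr F},M)|\le C(\|M-\Lambda\|_\square+1/n)$ for every such $\Lambda$, where $C$ depends only on $\mathscr F$.*

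Sparse networks contain few large motifs, so we smooth before counting. Suppose that $\lambda_{ij}\le\rho_n\le1$ for a known $\rho_n$, and put $\Delta_n=n\rho_n$. Let $\widetilde A$ minimize $\|\widetilde A-A/\rho_n\|_\square$ among matrices with entries in $[0,1]$.

**Theorem 5.3.** *Suppose that $\Delta_n\to\infty$, and reject when $\hat t(\Phi_{\mathscr F},\widetilde A)>\Delta_n^{-1/4}$. Fix $\kappa,\varepsilon>0$. For all large $n$, the error probability is at most $2e^{-n}$, uniformly over*

1. *all $\mathscr F$-matrices $\Lambda$, and*
2. *all $\Lambda$ with entries at least $\kappa\rho_n$ such that $\Lambda/\rho_n$ is more than $\varepsilon$ from every $\mathscr F$-matrix in the norm $\|\cdot\|_\square$.*

## 6 Discussion

Fang and Rohe give six equivalent constructions of their model, each starting from a tree. Theorem 3.1 adds a description in which no tree appears. Among positive graphons, the hierarchical ones are the minimizers of a single motif statistic. Minor-closed shape restrictions and ultrametricity can be read from motifs in the same way. Homophily cannot, unless both the depth and the width of the hierarchy are limited.

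These results establish what motif counts determine, and they do not yet give a practical diagnostic. The order 784 comes from a union bound and is probably far from optimal. Our proof gives no explicit order for a general shape family. Theorem 5.2 is proved by compactness, and we do not know whether $\eta$ can be polynomial in $\varepsilon$.

## Appendix A. Facts about trees

### A.1 Proof of Proposition 2.1

Let $U$ be a real symmetric array on at least two points. Suppose that every triangle has two equal entries, and that every quartet has two equal sums among $U_{ij}+U_{kl}$, $U_{ik}+U_{jl}$ and $U_{il}+U_{jk}$. We claim that $U$ is ultrametric.

It suffices to find a bipartition across which $U$ is constant, since we can then recurse on its two sides. We use induction on the number of points; two points are trivial.

Delete a point $v$. By induction, there is a value $\alpha$ such that the pairs with $U_{ij}\ne\alpha$ form a disconnected graph on the remaining points. If $U_{vi}=\alpha$ throughout some component, that component gives the bipartition. Otherwise $v$ has an entry other than $\alpha$ in every component. By the triangle condition, all such entries have one value $\beta$. If every entry at $v$ equals $\beta$, then $\{v\}$ gives the bipartition.

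In the remaining case, some component contains $i,j$ with $U_{ij}\neq\alpha$, $U_{vi}=\beta$ and $U_{vj}=\alpha$. The triangle condition gives $U_{ij}=\beta$. Take $k$ in another component with $U_{vk}=\beta$. The three sums on $\{v,i,j,k\}$ are $2\alpha$, $2\beta$ and $\alpha+\beta$, which is a contradiction. This proves the claim.

Next, any array $p(i\wedge j)$ is an additive distance. Put $p=0$ on the leaves, and give the edge from parent $u$ to child $v$ the weight $(p(u)-p(v))/2$. This shows that positive ultrametric matrices are tree matrices. The other necessary conditions in the proposition are immediate.

For sufficiency, let $D_{ij}=-\log\lambda_{ij}$. Part 2 is the claim applied to $D$. For Part 1, apply the claim to $U_{ij}=D_{ij}-D_{in}-D_{jn}$ on $\{1,\dots,n-1\}$. Its triangle condition is the quartet condition for $\{i,j,k,n\}$. Weight the resulting tree as above, add $D_{in}$ to the edge at leaf $i$, and attach leaf $n$ to the root with weight $-p(\text{root})/2$. This tree realizes $D$. ∎

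### A.2 Quartets determine the tree

A *reduced representation* of a tree matrix is one whose internal weights are all nonzero. One always exists, by contracting internal edges of weight zero.

For a tree $\mathbb S$, let $\mathcal Q(\mathbb S)$ list the polynomials $Q_{ik|jl}$ and $Q_{il|jk}$ for all of the following choices:

- $uv$ is an internal edge,
- $i,j$ are leaves in different branches at $u$, away from $v$, and
- $k,l$ are leaves in different branches at $v$, away from $u$.

For these choices, every $\mathbb S$-matrix satisfies
$$\lambda_{ij}\lambda_{kl}=e^{2w_{uv}}\lambda_{ik}\lambda_{jl}=e^{2w_{uv}}\lambda_{il}\lambda_{jk}.\tag{3}$$

**Lemma A.1.** *(a) If $\Lambda$ has a reduced representation on $\mathbb S$, then no member of $\mathcal Q(\mathbb S)$ vanishes at $\Lambda$.*

*(b) Suppose that $\mathbb T$ has the same leaves as $\mathbb S$, and that no member of $\mathcal Q(\mathbb S)$ vanishes on all 𝕋-matrices. Then $\mathbb S$ is a contraction of $\mathbb T$.*

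*Proof.* Part (a) follows from Equation (3).

For (b), fix $uv$, and let $I$ and $I^c$ be the leaf sets on its two sides. For each quartet listed for $uv$, neither of the pairings $ik|jl$ and $il|jk$ gives edge-disjoint paths in $\mathbb T$. Hence the paths from $i$ to $j$ and from $k$ to $l$ have no node of $\mathbb T$ in common.

The allowed pairs $i,j$ form a connected graph on $I$, so their paths have a connected union. The same holds for the pairs $k,l$ on $I^c$. These two subtrees are disjoint, so an edge of $\mathbb T$ separates $I$ from $I^c$.

Thus every split of $\mathbb S$ is a split of $\mathbb T$. A tree is determined by its splits (Semple and Steel, 2003), so contracting the other edges of $\mathbb T$ gives $\mathbb S$. ∎

### A.3 A wrong shape has a bounded witness

**Lemma A.2.** *For every shape family $\mathscr F$, there is an $R$ with the following property. If a tree matrix is not an $\mathscr F$-matrix, then some principal submatrix of size at most $R$ has a reduced representation on a tree outside $\mathscr F$.*

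*Proof.* Kruskal (1960) proved that, in every infinite sequence of finite trees, some tree contains a subdivision of an earlier one. Hence there is a finite set of trees outside $\mathscr F$ such that every tree outside $\mathscr F$ contains a subdivision of one of them.

Take a reduced representation of the matrix on $\mathbb T$. Then $\mathbb T\notin\mathscr F$, so it contains a subdivision of a tree $\mathbb S_0$ from the finite set. Extend the ends of this subdivision outward to leaves of $\mathbb T$. This exhibits $\mathbb S_0$ as the restriction of $\mathbb T$ to a leaf set $L_0$.

Signed weights may cancel under restriction, so we enlarge $L_0$. For each internal edge of $\mathbb S_0$, choose one edge on the corresponding path of $\mathbb T$. Add at most four leaves so that both ends of the chosen edge have degree at least three in the spanned subtree. The enlarged set $L$ has at most $5|L_0|$ elements.

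Restrict to $L$ and contract the internal edges of weight zero, obtaining a tree $\mathbb S$. Each chosen edge survives with its original nonzero weight. Therefore $\mathbb S_0$ is a minor of $\mathbb S$, and $\mathbb S\notin\mathscr F$. ∎

## Appendix B. Three operations on polynomials

Let $V$ be divided into classes $V_1,\dots,V_r$ of size $q$. A polynomial in the variables $z_{uv}$, $u,v\in V$, is **layered** if it uses no pair inside a class. Its **collapse** $F^\downarrow$ is the polynomial on $r$ nodes obtained by substituting $z_{ab}$ for $z_{uv}$ whenever $u\in V_a$ and $v\in V_b$.

**Lemma B.1 (lifting).** *Let $P_1,\dots,P_s$ be multilinear polynomials on $r$ nodes, and let $q\ge r$ be a prime power. Let $\mathcal M_1,\dots,\mathcal M_\nu$ be sets of matrices on $V$. Suppose that, for each $\mathcal M_h$ and each ordered $r$-tuple of distinct nodes, some $P_j$ vanishes on that tuple throughout $\mathcal M_h$. If*
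$$\nu\,(1-1/s)^{q^2}<1,\tag{4}$$
*then there is a layered multilinear $F$ that vanishes on every $\mathcal M_h$ and whose collapse is a product of members of $\{P_1,\dots,P_s\}$.*

*Proof.* Identify $V_a$ with $\{a\}\times\mathbb F_q$, and fix distinct $\gamma_1,\dots,\gamma_r\in\mathbb F_q$. Each $(\alpha,\beta)\in\mathbb F_q^2$ gives the tuple $\big((a,\alpha+\beta\gamma_a)\big)_{a\le r}$. Two different affine functions agree in at most one point, so no two tuples share a pair.

Assign an independent, uniformly chosen $P_j$ to each tuple, and let $F$ be the product. Then $F$ is layered and multilinear, and its collapse has the stated form. For a fixed $h$, the probability that no factor vanishes throughout $\mathcal M_h$ is at most $(1-1/s)^{q^2}$. A union bound completes the proof. ∎

There are $(2N-5)!!$ binary trees on $N$ labeled leaves, and at most $2^N(2N-5)!!\le(4N)^N$ trees in total. With $N=rq$, this is $e^{O(q\log q)}$. So when the $\mathcal M_h$ are indexed by trees, Condition (4) holds for all large $q$, depending only on $r$ and $s$.

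The next two lemmas are versions of Lemmas 3.3 and 3.4 of Lovász and Szegedy (2011). We use a different construction in the second one to reduce the order.

**Lemma B.2 (collapsing).** *Let $F$ be layered, and not necessarily multilinear. If $F(W[x])=0$ for almost every $x$, then $F^\downarrow(W[y])=0$ for almost every $y$.*

*Proof.* Let $y_1,\dots,y_r$ and $(\xi_v)_{v\in V}$ be independent uniform variables. For $v\in V_a$, put $x_v=y_a+\delta\xi_v$ modulo one. For each $\delta>0$, the law of $x$ has a density, so $F(W[x])=0$ almost surely.

Translation is continuous in $L^1$. Hence $W(x_u,x_v)\to W(y_a,y_b)$ in probability as $\delta\to0$, whenever $u\in V_a$, $v\in V_b$ and $a\ne b$. It follows that $F(W[x])\to F^\downarrow(W[y])$ in probability. ∎

**Lemma B.3 (squaring).** *Let $F$ be layered and multilinear. There is a motif statistic $F^\square$ of order $r^2q$, divisible by $F$, with $t(F^\square,W)\ge0$ for every graphon $W$. Equality holds if and only if $F(W[x])=0$ for almost every $x$.*

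*Proof.* Let $V'$ be a copy of $V$ that shares only the class $V_r$. For each $a<r$, add a set $Y_a$ of $b=(r-1)q$ new nodes. Define
$$F^\square=F(z|_V)\,F(z|_{V'})\prod_{a<r}\ \prod_{v\in V_a}\ \prod_{y\in Y_a}(1+z_{vy}z_{v'y}).$$
The factors use disjoint sets of pairs, so $F^\square$ is multilinear. It has $(2r-1)q+(r-1)^2q=r^2q$ nodes.

Let $H=L^2([0,1]^q)$, and regard $f(x)=F(W[x])$ as an element of $H^{\otimes r}$. For $B\subseteq[q]\times[b]$, put
$$g_B(u,y)=\prod_{(i,j)\in B}W(u_i,y_j).$$
Let $G$ be the compact self-adjoint operator on $H$ with kernel
$$G(u,u')=\int\prod_{i,j}\big(1+W(u_i,y_j)W(u'_i,y_j)\big)\,dy=\sum_B\int g_B(u,y)\,g_B(u',y)\,dy .$$
Then
$$\langle h,Gh\rangle=\sum_B\int\Big(\int h(u)\,g_B(u,y)\,du\Big)^2dy.\tag{5}$$
So $G$ has an orthonormal eigenbasis $h_1,h_2,\dots$ with eigenvalues $\mu_k\ge0$. Integrating out the sets $Y_a$ gives
$$t(F^\square,W)=\sum_{k_1,\dots,k_r}\mu_{k_1}\cdots\mu_{k_{r-1}}\,\langle f,h_{k_1}\otimes\cdots\otimes h_{k_r}\rangle^2\ \ge0.\tag{6}$$

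It remains to check that a zero eigenvalue cannot hide a nonzero coefficient of $f$. Fix a class $V_a$. Write $u$ for its variables and $y$ for the other $b$ variables of $f$. Since $F$ is layered and multilinear,
$$f(u,y)=\sum_Bc_B(y)\,g_B(u,y)$$
for bounded functions $c_B$. If $\mu_k=0$, Equation (5) therefore gives $\int h_k(u)f(u,y)\,du=0$ for almost every $y$.

Thus every coefficient that has weight zero in Equation (6) is itself zero. The sum vanishes if and only if $f=0$. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Theorem 3.1

First consider all trees. Apply Lemma B.1 with $r=4$, $q=49$, and the three polynomials $Q$ on four nodes. Every tree matrix can be represented on a binary tree, because zero weights are allowed. So we take one set $\mathcal M_h$ for each binary tree on 196 leaves.

Stirling's bound $(2m-1)!!\le\sqrt2\,(2m/e)^m$, with $m=194$, gives
$$\log(387!!)<963,\qquad\text{whereas}\qquad 49^2\log(3/2)>973 .$$
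Hence Condition (4) holds. Let $F$ be the resulting polynomial, and set $\Phi=F^\square$. Its order is $16\cdot49=784$.

Now fix $\mathscr F$, and take $R$ from Lemma A.2. Let $\mathbb S$ be a tree with leaves $1,\dots,r$, where $r\le R$, whose shape is outside $\mathscr F$. It is not a star, so $\mathcal Q(\mathbb S)$ is nonempty.

No tree in $\mathscr F$ contracts to $\mathbb S$. By Lemma A.1(b), each tree in $\mathscr F$ on these leaves makes some member of $\mathcal Q(\mathbb S)$ vanish identically. Since $\mathscr F$ is closed under restriction, Lemma B.1 applies to this list with one set $\mathcal M_h$ for each tree on $V$ with shape in $\mathscr F$. It gives a polynomial $F_{\mathbb S}$ that vanishes on all $\mathscr F$-matrices.

Define the finite sum
$$\Phi_{\mathscr F}=\Phi+\sum_{\mathbb S}F_{\mathbb S}^\square ,$$
adding unused nodes so that the terms have a common order. Parts 1 and 2 follow from Lemma B.3. Part 1 also gives $t(\Phi_{\mathscr F},W)=0$ whenever $W$ is $\mathscr F$-hierarchical.

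Conversely, let $W$ be positive with $t(\Phi_{\mathscr F},W)=0$. Then every term is zero. Fix $n$. By Lemmas B.3 and B.2, for almost every $x\in[0,1]^n$ the matrix $W[x]$ has positive entries and satisfies the following.

- On each quartet, one of the three polynomials $Q$ vanishes.
- For each $\mathbb S$ above and each ordered tuple of the corresponding size, some member of $\mathcal Q(\mathbb S)$ vanishes.

By the first property and Proposition 2.1, $W[x]$ is a tree matrix. If it were not an $\mathscr F$-matrix, Lemmas A.2 and A.1(a) would contradict the second property. ∎

### C.2 Proof of Theorem 3.2

The 18 pairs in Equation (2) are distinct, and none lies within a residue class modulo three. So $F_9$ is layered and multilinear with $r=q=3$. Put $\Upsilon=F_9^\square$, which has order 27 and is nonnegative on graphons.

An ultrametric matrix on nine nodes is constant across some bipartition. The smaller side $I$ has at most four nodes. The cyclic gaps between consecutive elements of $I$ sum to nine, so some gap is at least three. Thus there is an $i\in I$ with $i+1,i+2\notin I$, and the $i$th factor of $F_9$ vanishes.

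Conversely,
$$F_9^\downarrow=\big[(z_{12}-z_{13})(z_{23}-z_{12})(z_{13}-z_{23})\big]^3 .$$
If $t(\Upsilon,W)=0$, Lemmas B.3 and B.2 show that almost every triangle has two equal entries. If $W$ is also hierarchical, then it is ultrametric by Proposition 2.1.

Finally, $W$ is ultrametric if and only if the positive graphon $(1+W)/2$ is ultrametric. The last assertion now follows from Theorem 3.1. ∎

## Appendix D. Proofs for Section 4

We use one observation twice. A tree matrix is homophilous if and only if, in every quartet, the smallest of the products $\lambda_{ij}\lambda_{kl}$, $\lambda_{ik}\lambda_{jl}$, $\lambda_{il}\lambda_{jk}$ is attained at least twice. Necessity follows by restricting the tree to the quartet. Sufficiency follows from Equation (3).

### D.1 Proof of Theorem 4.1: when motifs fail

Suppose that $\mathscr F$ contains all two-level trees or all caterpillars, and fix $m$. Consider blocks $1,\dots,J$ of sizes $s_1,\dots,s_J$, together with a block $0$ of size $1-\sum s_u$. Given values $p_0,\dots,p_J$, define a blockmodel as follows.

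- In the two-level case, use $p_u$ within each block $u\ge1$, and $p_0$ everywhere else.
- In the caterpillar case, use $p_{\min(u,v)}$ between blocks $u$ and $v$.

For values in $(0,1)$, these graphons are ultrametric and $\mathscr F$-hierarchical. They are homophilous on the open set $\Omega_J$ where all block sizes are positive and $0<p_0<\dots<p_J<1$.

The densities of all graphs on $m$ nodes form a polynomial map $\Theta_J(s,p)$. Setting $s_{J+1}=0$ in $\Theta_{J+1}$ gives $\Theta_J$, whatever the value of $p_{J+1}$. So the maximal Jacobian rank of $\Theta_J$ is nondecreasing in $J$. It is also bounded, so we can choose $J\ge1$ for which $\Theta_J$ and $\Theta_{J+1}$ have the same maximal rank.

A polynomial map attains its maximal rank on a dense set. Choose such a point for $\Theta_J$ in $\Omega_J$, and extend it by $s_{J+1}=0$ and $p_{J+1}=p_0/2$.

The rank of $\Theta_{J+1}$ is maximal at this point, and hence constant nearby. By the constant rank theorem, a small neighborhood is mapped into a manifold whose dimension is that rank. The map $\Theta_J$ is a submersion into this manifold, so it covers a neighborhood of the image point. Therefore, for small $s_{J+1}>0$, the resulting graphon $W_-$ has the same motif densities of order $m$ as some graphon $W_+$ from $\Omega_J$.

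The graphon $W_+$ is homophilous. In $W_-$, two nodes from block $J+1$ and two from block $0$ give the products $p_0^2/2$, $p_0^2$, $p_0^2$. So $W_-$ is not homophilous. The probability of each $m$-node graph is a motif statistic of order $m$, so the two sampling distributions agree.

For Remark 4.1, repeat the two-level argument with $p_{J+1}\in(p_J,1)$. Samples from one graphon need at most $J+1$ internal nodes. By Lemma A.1, large samples from the other need $J+2$ with positive probability.

### D.2 Proof of Theorem 4.1: when motifs succeed

Suppose that $\mathscr F$ omits a caterpillar and a two-level tree. A tree with a long path has a long binary caterpillar as a minor, and hence every small caterpillar. So the diameters in $\mathscr F$ are bounded. Also, for some $J\ge3$, the family omits the two-level tree $\mathbb B_J$ whose center has $J$ internal neighbors with $J$ leaves each. This is because every two-level tree is a minor of some $\mathbb B_J$.

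**Step 1: the number of internal nodes is bounded.** Let $W$ be $\mathscr F$-hierarchical. Suppose that, with positive probability, $W[y]$ has a reduced representation on a tree $\mathbb S$ that is not a star.

Replace each leaf of $\mathbb S$ by a class of $J$ nodes. Multiply the members of $\mathcal Q(\mathbb S)$ over all ways of choosing one node per class. By Lemma A.1(a), the collapse of this product is nonzero with positive probability. By Lemma B.2, so is the product itself. It is therefore nonzero on some 𝕋-matrix with $\mathbb T\in\mathscr F$.

The connectedness argument of Lemma A.1(b) applies unchanged to the copies of the leaves. It shows that $\mathbb T$ has every internal split of $\mathbb S$, with each leaf replaced by its class.

In particular, $\mathbb S$ is a minor of $\mathbb T$ and has bounded diameter. Moreover, no node of $\mathbb S$ has $J$ internal neighbors, since otherwise $\mathbb B_J$ would be a minor of $\mathbb T$. Hence $\mathbb S$ has at most $K$ internal nodes, where $K$ depends only on $\mathscr F$.

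**Step 2: homophily becomes a finite list of equations.** Suppose in addition that $W$ is homophilous. Almost surely, each sample has a reduced representation with positive internal weights and at most $K$ internal nodes. Every quartet then has a pairing for which
$$\lambda_{ij}\lambda_{kl}=\gamma\,\lambda_{ik}\lambda_{jl}\qquad\text{and}\qquad\lambda_{ij}\lambda_{kl}=\gamma\,\lambda_{il}\lambda_{jk},\tag{7}$$
where $\gamma=e^{2d(u,v)}\ge1$ for two internal nodes $u,v$, possibly equal.

The number $\gamma$ is the ratio of the largest product to the smallest, so it depends only on the four latent positions. Any sample shows at most $K^2$ values of $\gamma$, and disjoint quartets are independent. Hence $\gamma$ lies almost surely in a fixed set $\Gamma\subset[1,\infty)$ with $|\Gamma|\le K^2$.

Call a pairing together with a value in $\Gamma$ a *type*. Form a list by choosing one of the two equations in (7) for each type. The list has at most $3K^2$ members.

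The types satisfied by the quartets of a sample are determined by its tree and its internal weights. By Equation (3), these weights lie in $\frac12\log\Gamma$. We can therefore apply Lemma B.1 with $r=4$, taking one set $\mathcal M_h$ for each tree and choice of internal weights that occurs with positive probability. There are at most $K^{2K}(16q)^{4q}$ of these. For a value of $q$ that depends only on $K$, we obtain $F$ with $t(F^\square,W)=0$.

Let $U$ be an $\mathscr F$-hierarchical graphon that agrees with $W$ on statistics of order $16q$. Then $t(F^\square,U)=0$. By Lemmas B.3 and B.2, almost every quartet of $U$ satisfies some equation in the list.

This holds for each of the finitely many possible lists. So almost every quartet of $U$ satisfies both equations of some type; otherwise we could form a list by choosing a failed equation from every type. Since $\gamma\ge1$, the smallest product is attained at least twice. Thus $U$ is homophilous. ∎

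### D.3 Proof of Theorem 4.2

First, blockmodels on a path are limits of hierarchical graphons. Take a spine with edge weights $\sigma>0$. Attach one block node to each spine node with weight $-\sigma$, and attach leaves to their block nodes with weight $\sigma/2$. The edge probability is $e^{-\sigma}$ within a block, and $e^{-\sigma(|u-v|-1)}$ between distinct blocks $u$ and $v$. As $\sigma\to\infty$, it tends to one for neighboring blocks and to zero otherwise.

Now give the blocks of $C_\ell$ arbitrary sizes $\pi_1,\dots,\pi_\ell$. The value of $t(\Psi,\cdot)$ is a homogeneous polynomial in $\pi$ of degree less than $\ell$. It vanishes whenever some $\pi_u=0$, because the remaining blocks lie on a path. So it is divisible by $\pi_1\cdots\pi_\ell$, and it must be identically zero.

For the second assertion, list all the polynomials $Q_{ij|kl}$ that are nonzero at the adjacency matrix of the $\ell$-cycle. Any tree on $\ell$ leaves has two leaves $i,j$ with a common neighbor. Since $\ell\ge5$, the cycle has a node $k\ne j$ that is adjacent to $i$ but not to $j$. It also has a node $l\ne i$ that is adjacent to $j$. Then $Q_{ij|kl}$ equals one on the cycle and vanishes on every matrix of this tree.

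Lemma B.1 now gives a polynomial $F$ that vanishes on all tree matrices. Its collapse is nonzero at $C_\ell[y]$ whenever $y_u$ lies in block $u$ for every $u$. By Lemmas B.2 and B.3, $t(F^\square,C_\ell)>0$. The same statistic is zero on every hierarchical graphon, and hence on every limit of them. ∎

## Appendix E. Proofs for Section 5

### E.1 Proof of Theorem 5.1

Let $c$ be $\min(\alpha,1-\alpha)$ divided by the sum of the absolute coefficients of $\Phi_{\mathscr F}$. Then $\alpha+c\,\hat t(\Phi_{\mathscr F},A)\in[0,1]$. By Equation (1), its mean is $\alpha$ under an $\mathscr F$-matrix, and $\alpha+c\,t(\Phi_{\mathscr F},W)$ under a graphon $W$. Apply Theorem 3.1. ∎

### E.2 Proof of Theorem 5.2

Identify a matrix with its step function on $[0,1]^2$. We use three standard facts about matrices with entries in $[0,1]$ (Borgs et al., 2008).

1. Every sequence with sizes tending to infinity has a subsequence whose motif densities converge to those of a graphon $W$.
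2. The matrices in such a convergent sequence can be relabeled so that they converge to $W$ in the cut norm.
3. Each motif density is Lipschitz in the cut norm.

Sampling nodes with or without replacement changes a density by $O(1/n)$. So the third fact gives
$$|\hat t(\Phi_{\mathscr F},M)-\hat t(\Phi_{\mathscr F},M')|\le C\big(\|M-M'\|_\square+1/n\big).\tag{8}$$
Together with Part 1 of Theorem 3.1, this proves the converse assertion.

Suppose that the main assertion fails for matrices $M_k$ of sizes $n_k$, with $\eta_k\to0$. After passing to a subsequence and relabeling, $\|M_k-W\|_\square\to0$ for some graphon $W$.

By bilinearity, the assumed lower bound extends from sets of nodes to measurable sets. Thus $\int_{I\times J}W\ge\kappa|I||J|$ for all measurable $I,J$, and $W\ge\kappa$ almost everywhere. Also $t(\Phi_{\mathscr F},W)\le0$. By Theorem 3.1, $W$ is $\mathscr F$-hierarchical.

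Draw independent uniform variables $x_1,x_2,\dots$, and put $\Lambda_k=W[x_1,\dots,x_{n_k}]$. Almost surely, every $\Lambda_k$ is an $\mathscr F$-matrix. By the strong law for U-statistics, their motif densities converge to those of $W$. Relabel them so that $\|\Lambda_k-W\|_\square\to0$. Then $\|M_k-\Lambda_k\|_\square\to0$, which is a contradiction. ∎

### E.3 Proof of Theorem 5.3

Assume $\Delta_n\ge1$. For fixed $I,J$, the sum $\sum_{i\in I,\,j\in J}(A_{ij}-\lambda_{ij})$ can be written as a sum of independent centered terms, one per unordered pair. These terms are bounded by two and have total variance at most $2n\Delta_n$. By Bernstein's inequality, the absolute value of the sum exceeds $6n\sqrt{\Delta_n}$ with probability at most $2e^{-3n}$.

A union bound over the $4^n$ choices of $I,J$ shows that, with probability at least $1-2e^{-n}$,
$$\|A/\rho_n-\Lambda/\rho_n\|_\square\le6\Delta_n^{-1/2}.$$
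The matrix $\Lambda/\rho_n$ is a candidate in the definition of $\widetilde A$, so $\|\widetilde A-\Lambda/\rho_n\|_\square\le12\Delta_n^{-1/2}$. By Equation (8),
$$\big|\hat t(\Phi_{\mathscr F},\widetilde A)-\hat t(\Phi_{\mathscr F},\Lambda/\rho_n)\big|\le13\,C\,\Delta_n^{-1/2}.$$

In the first case of the theorem, $\Lambda/\rho_n$ is an $\mathscr F$-matrix, because rescaling changes only the weights at the leaves. So $\hat t(\Phi_{\mathscr F},\Lambda/\rho_n)=0$. In the second case, Theorem 5.2 gives $\hat t(\Phi_{\mathscr F},\Lambda/\rho_n)>\eta$ for all large $n$. The threshold $\Delta_n^{-1/4}$ separates the two cases once $n$ is large. ∎
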